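\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\aref}{\alpha_{\mathrm{ref}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\diag}{diag}

\title{\textbf{The price of a no-harm guarantee for covariate adjustment in monotone nonrandomized global tests of multiple endpoints}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Efficient covariate adjustment never increases the asymptotic variance of a composite endpoint, but it can lower the power of a global test. We study one-sided tests based on $K\ge2$ estimated treatment effects and their covariance matrix, in the Gaussian limit that governs local power. A test has the no-harm property if reducing this matrix never lowers its power against nonnegative effects. Among monotone nonrandomized tests, we show that those with this property that are invariant to the units of measurement use at most one endpoint. Without invariance, we construct a monotone nonrandomized test that adapts to the pattern of effects and has the no-harm property. We then prove that its worst-case power cannot be improved within this class. If the standard deviations lie in $[1,\kappa]$, the effects are nonnegative, and some standardized effect is at least $r$, the best guaranteed power at level $\gamma$ is $\gamma+(1-\gamma)\Phi\bigl(r-\sqrt{2\log(K\log\kappa)}\bigr)+o(1)$ as $K\log\kappa\to\infty$. Finally, in a Gaussian trial with known nuisance parameters and a growing number of endpoints, an adjustment that halves every variance lowers the limiting power of the stabilized CV-TMLE global test from one to $\gamma$.
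\end{abstract}

\noindent\textbf{Keywords:} covariate adjustment; Gaussian isoperimetry; global tests; minimax lower bounds; multiple endpoints

\section{Introduction}

\subsection{Covariate adjustment in trials with multiple endpoints}

A rare disease trial is often too small to establish benefit on any one endpoint. Two remedies are to pool the endpoints in a global test and to adjust for prognostic baseline covariates. \citet{zhou2026a} combine them. They learn the weights of a composite endpoint by cross-validated targeted maximum likelihood estimation (CV-TMLE), and they control Type~I error by shrinking the learned weights toward a prespecified vector $\aref$.

Their Proposition~3 shows that, for a fixed number of endpoints, the resulting test has the local power of the test with fixed weights $\aref$. Locally, then, the test gains nothing from learning. It does have a useful guarantee: efficient adjustment can only reduce the variance of a fixed composite, so it can only raise local power against beneficial effects. We ask how far the local power can be improved while this guarantee is kept.

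\subsection{The no-harm problem for global tests}

With one endpoint, a more precise estimator gives a more powerful Wald test. With several endpoints, efficient adjustment replaces the covariance matrix $\Sigma$ of the estimates by a matrix $\Sigma'$ for which $\Sigma-\Sigma'$ is positive semidefinite. In practice the adjusted estimates and their covariance are then passed to a standard global test. We say that the test has the \emph{no-harm property} if this substitution never lowers its power against nonnegative effects.

\subsection{Why standard global tests can lose power under adjustment}

The property can fail for two reasons. The first is that \emph{the weights move}. The ordinary least-squares (OLS) test of \citet{obrien1984} standardizes each endpoint. If a covariate predicts an endpoint that the treatment does not affect, adjustment gives that endpoint more weight.

The second is that \emph{the multiplicity moves}. A shared prognostic factor, such as baseline severity, makes the endpoints positively correlated. Removing it leaves more nearly independent composites to search over, which raises the critical value of a test that learns its weights. Section~\ref{sec:examples} shows that both losses can be large.

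\subsection{Contribution and scope}

We give three main results for monotone nonrandomized tests. First, such a test cannot have the no-harm property, be free of the units of measurement, and use more than one endpoint (Proposition~\ref{prop:unit}). Second, once dependence on the units is allowed, there is an adaptive test with the no-harm property (Theorem~\ref{thm:test}). It rejects whenever the fixed-weight test rejects at a slightly smaller level. Third, we determine the best worst-case power in the class (Theorem~\ref{thm:main}). When the $K$ standard deviations range over $[1,\kappa]$, fixed weights may need a standardized effect of order $K\kappa$ on one endpoint. The proposed test needs
\[
 \sqrt{2\log(K\log\kappa)}+O(1),
\]
and no test in the class does better as $K\log\kappa\to\infty$. The guarantee thus costs as much as a Bonferroni correction for $K\log\kappa$ endpoints in place of $K$.

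These results concern the Gaussian limit and tests that receive one vector of estimates with its covariance. A procedure that receives both the adjusted and the unadjusted analysis can avoid a loss trivially, by ignoring the former, and is not covered. The impossibility results use the no-harm property at all nonnegative effects, including small ones.

Section~2 discusses earlier work, and Section~3 formalizes the problem. Section~4 describes the test. Section~5 contains the main results and their proofs. Section~6 gives examples of power loss, and Section~7 lists open questions.

\section{Related work}

\subsection{Global testing methods}

Fixed aggregation of endpoints goes back to \citet{obrien1984} and \citet{wei1984}. \citet{logan2001} combine a global test with marginal tests, and \citet{fan2015} add a screening statistic that improves power against sparse effects. Power is known to depend on the correlation between endpoints \citep{senn2007}. It is also known that the likelihood ratio test against an orthant needs a squared signal of order $\sqrt K$ when the coordinates are independent \citep{wei2019}, a fact behind our second example. We are not aware of earlier work that determines what one-sided global tests can achieve when their power must be monotone in the covariance matrix.

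\subsection{Efficiency guarantees for covariate adjustment}

Adjusted estimators that are asymptotically at least as precise as the difference in means are given by \citet{tsiatis2008}, \citet{lin2013} and \citet{cohen2024}; we borrow the term ``no-harm'' from the last of these. \citet{zhou2026b} develop data-adaptive adjustment for a single endpoint in rare disease trials, and \citet{baumeister2025} develop adjusted tests for multivariate outcomes. A gain in precision carries over to the two-sided chi-square test, whose power increases with $h^\top\Sigma^{-1}h$ at effect $h$. That test does not control Type~I error over a one-sided null.

\subsection{Mixtures, symmetrization and isoperimetry}

Our construction uses three known devices. The first is the method of mixtures \citep{robbins1970}. The second is the randomized Markov inequality \citep{ramdas2023,ignatiadis2024}. The third is Gaussian symmetrization \citep{ehrhard1983}, which \citet[Theorem~S7]{li2026} use to remove randomization from Gaussian tests while preserving monotonicity. What is new is that symmetrization preserves the no-harm property of our mixture test, although its direction changes with the covariance.

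The lower bound uses the quantitative isoperimetric inequality of \citet{bbj2017}, applied to the geometric influences of \citet{keller2012}, and ends with a standard truncated second moment argument \citep{ingster2003}. The term $\log\log\kappa$ recalls the lower bound of \citet{farrell1964} for sequential tests, although our data are analyzed only once. Proposition~\ref{prop:unit} is analogous to the conflict between scale invariance and monotonicity in bargaining theory \citep{kalai1977}.

\section{Defining the testing problem}\label{sec:setup}

\subsection{Observed data and the Gaussian limit}

A two-arm trial with 1:1 randomization records covariates $W$, treatment $A$ and endpoints $Y\in\R^K$ for $n$ subjects, where $K\ge2$. Let $\psi\in\R^K$ be the vector of average treatment effects, with positive values favorable. Under local alternatives $\psi=h/\sqrt n$, a regular asymptotically linear estimator satisfies $\sqrt n\,\hat\psi\to_d X$, where
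\[
 X\sim N(h,\Sigma).
\]
We assume that $\Sigma$ is positive definite and consistently estimated, and we treat it as known.

Write $\Sigma'\preceq\Sigma$ when $\Sigma-\Sigma'$ is positive semidefinite. This holds when $\Sigma$ belongs to the difference in means and $\Sigma'$ to an efficient adjusted estimator. Every such pair occurs in a trial with $n/2$ subjects per arm and
\begin{equation}\label{eq:trial}
 Y=A\psi+(W+\varepsilon)/2,\qquad W\sim N(0,\Sigma-\Sigma'),\qquad \varepsilon\sim N(0,\Sigma'),
\end{equation}
where $A$, $W$ and $\varepsilon$ are independent. After scaling by $\sqrt n$, the differences in means of $Y$ and of $Y-W/2$ are exactly $N(h,\Sigma)$ and $N(h,\Sigma')$.

Vector inequalities are coordinatewise, $e_k$ is the $k$th unit vector, and $\Delta^{K-1}$ is the simplex. We put $\sigma_k^2=\Sigma_{kk}$, $\sigma_\alpha^2=\alpha^\top\Sigma\alpha$ and $\theta_\alpha=\alpha^\top h/\sigma_\alpha$. The standard normal density and distribution function are $\varphi$ and $\Phi$, with $\bar\Phi=1-\Phi$ and $z_p=\Phi^{-1}(p)$.

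\subsection{Global null hypothesis and requirements on a test}

The global null is $h\le0$. A test is a measurable function $\delta(x,\Sigma)\in[0,1]$, and its power is $\beta(h,\Sigma)=\E\,\delta(X,\Sigma)$. Fix $\gamma\in(0,1/2)$.

\begin{assumption}[Level]\label{as:level}
$\beta(h,\Sigma)\le\gamma$ for all $h\le0$ and all $\Sigma$.
\end{assumption}

\begin{assumption}[Monotone and nonrandomized]\label{as:mono}
$\delta(x,\Sigma)$ takes values in $\{0,1\}$ and is nondecreasing in each coordinate of $x$.
\end{assumption}

\begin{assumption}[No harm]\label{as:noharm}
$\beta(h,\Sigma')\ge\beta(h,\Sigma)$ whenever $h\ge0$ and $\Sigma'\preceq\Sigma$.
\end{assumption}

Assumption~\ref{as:mono} says that the reported results determine the decision and that a better estimate never reverses a rejection. In Assumption~\ref{as:noharm}, the case $h=0$ follows from the others by continuity. The fixed-weight test, whose power is $\Phi(\theta_{\aref}-z_{1-\gamma})$, satisfies all three assumptions.

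\subsection{Guaranteed power}

For $\kappa\ge e$, let $\cC_\kappa$ be the set of covariance matrices with $1\le\sigma_k\le\kappa$ for every $k$. After a choice of units, this describes a trial in which each standard deviation is known in advance to within a factor $\kappa$. Define
\begin{equation}\label{eq:maximin}
 \mathcal P_{K,\kappa}(r)=\sup_\delta\ \inf\Bigl\{\beta(h,\Sigma):\ \Sigma\in\cC_\kappa,\ h\ge0,\ \max_k h_k/\sigma_k\ge r\Bigr\},
\end{equation}
where the supremum is over tests satisfying Assumptions~\ref{as:level}--\ref{as:noharm}.

Two benchmarks are useful. Without Assumption~\ref{as:noharm}, the Bonferroni test guarantees power $\Phi(r-z_{1-\gamma/K})$ for every $\kappa$. Fixed weights guarantee at most $\Phi(r/\{(K-1)\kappa\}-z_{1-\gamma})$. To see the latter, put the effect on the endpoint of smallest weight and give it standard deviation~1. Make the others independent of it, with standard deviation $\kappa$ and mutual correlations tending to one.

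\section{Proposed testing framework}\label{sec:method}

\subsection{A mixture over composite endpoints}

Choose finitely or countably many nonzero vectors $\lambda_i\ge0$, with probabilities $\pi_i>0$. The direction of $\lambda_i$ is a candidate composite, and its length sets a scale. None of these choices may depend on $\Sigma$. For $\epsilon\in(0,1)$, put $\gamma_\epsilon=\gamma(1-\epsilon)$ and
\begin{equation}\label{eq:f}
\begin{gathered}
 \cE_\lambda(x,\Sigma)=\exp\bigl(\lambda^\top x-\tfrac12\lambda^\top\Sigma\lambda\bigr),\qquad
 M(x,\Sigma)=\sum_i\pi_i\,\cE_{\lambda_i}(x,\Sigma),\\
 f(x,\Sigma)=\min\{1,\ \gamma_\epsilon+\gamma\epsilon M(x,\Sigma)\}.
\end{gathered}
\end{equation}
Since $\cE_\lambda\le\exp(x^\top\Sigma^{-1}x/2)$, the series converges and $f$ is continuous. Rejecting with probability $f$ gives a randomized test.

\subsection{Removing the randomization}

We use the $p$-value of the reference composite in place of a random number. Fix $\aref\in\Delta^{K-1}$, and let
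\begin{equation}\label{eq:decomp}
 S=\aref^\top x/\sigma_{\aref},\qquad b=\Sigma\aref/\sigma_{\aref},\qquad d=x-Sb.
\end{equation}
When $x=X$, the statistic $S$ is $N(\theta_{\aref},1)$ and is independent of the residual $d$. With $U\sim N(0,1)$ and $d$ held fixed, define
\begin{equation}\label{eq:test}
 q(d,\Sigma)=\E f(d+Ub,\Sigma),\qquad \delta^*(x,\Sigma)=1\{\bar\Phi(S)\le q(d,\Sigma)\}.
\end{equation}
The threshold $q$ is large when the residuals point to benefit on a candidate composite.

\begin{algorithm}[ht]
\caption{Global test with the no-harm property}
\begin{algorithmic}[1]
\Require Estimates $x=\sqrt n\,\hat\psi$; covariance $\Sigma$; prespecified $\aref$, $\epsilon$ and $(\lambda_i,\pi_i)$
\State \textbf{Step 1 (Decompose):} Compute $S$, $b$ and $d$ from \eqref{eq:decomp}
\State \textbf{Step 2 (Integrate):} Compute $q=\int f(d+ub,\Sigma)\varphi(u)\,du$
\State \textbf{Decision:} Reject the global null if $\bar\Phi(S)\le q$
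\end{algorithmic}
\end{algorithm}

\subsection{Choice of tuning parameters}\label{sec:tuning}

Let $\Lambda=\log(K\log\kappa)$. For the optimality result, in which $\Lambda$ is large, take any $\aref$, take $\epsilon=1/\Lambda$, and put equal probabilities on the vectors
\[
 \sqrt{2\Lambda}\,\exp(-j/\Lambda)\,e_k,\qquad k=1,\dots,K,\quad j=0,1,\dots,\lfloor\Lambda\log\kappa\rfloor.
\]
Half of the probability can be moved to any other composites without affecting that result.

\section{Theoretical properties}\label{sec:theory}

We first collect the Gaussian inequalities that we need. We then analyze $\delta^*$, characterize the unit-free tests, and prove the matching lower bound.

\subsection{Gaussian inequalities}

Let $Z\sim N(0,I_m)$ have density $\varphi_m$. For a set $\cA$ of locally finite perimeter, let $\mathrm{Per}(\cA)=\int\varphi_m\,d|D1_\cA|$, where $D$ is the distributional gradient. We use two published results.

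\begin{theorem}[\citealp{ehrhard1983}; \citealp{bbj2017}]\label{thm:cited}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Let $\Psi(\cA)=\Phi^{-1}\{P(Z\in\cA)\}$. For convex sets $\cA_0,\cA_1$ with probabilities in $(0,1)$, and $0<t<1$,
$\Psi\{(1-t)\cA_0+t\cA_1\}\ge(1-t)\Psi(\cA_0)+t\Psi(\cA_1)$.
\item There is an absolute constant $C_0$ such that, if $P(Z\in\cA)=\Phi(u)$, then
\[
 \varphi(u)-\bigl\|\E\{Z1_\cA(Z)\}\bigr\|_2\le C_0(1+u^2)\{\mathrm{Per}(\cA)-\varphi(u)\}.
\]
\end{enumerate}
\end{theorem}

The next lemma is a form of the Neyman--Pearson lemma. Put $\cI=\varphi\circ\Phi^{-1}$.

\begin{lemma}\label{lem:np}
Let $p(h)=\E g(h+\xi)$, where $\xi\sim N(0,\Sigma)$ and $0\le g\le1$. Then $|y^\top\nabla p|\le\cI(p)(y^\top\Sigma^{-1}y)^{1/2}$ for every $y$. Hence $|y^\top\nabla\Phi^{-1}(p)|\le(y^\top\Sigma^{-1}y)^{1/2}$, unless $p$ is identically $0$ or $1$.
\end{lemma}

\begin{proof}
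We have $y^\top\nabla p=\E\{g(h+\xi)\,y^\top\Sigma^{-1}\xi\}$. For a given value of $p$, the extremes are attained by indicators of half-spaces.
\end{proof}

\begin{lemma}\label{lem:iso}
Let $\cA\subset\R^m$ be an increasing set with $0<P(Z\in\cA)<1$. Put $F(y)=\Phi^{-1}\{P(y+Z\in\cA)\}$. Then $\nabla F\ge0$ and, with $c_0=1/(1+C_0)$,
\[
 \|\nabla F\|_1-1\ \ge\ c_0\,\frac{\|\nabla F\|_1-\|\nabla F\|_2}{1+F^2}.
\]
\end{lemma}

\begin{proof}
By translation, take $y=0$. Each $D_k1_\cA$ is a nonnegative measure, and
\[
 \int\varphi_m\,dD_k1_\cA=\E\{Z_k1_\cA(Z)\}=\varphi(F)\,\partial_kF.
\]
Thus $\mathrm{Per}(\cA)\le\varphi(F)\|\nabla F\|_1$. Theorem~\ref{thm:cited}(b) gives $1-\|\nabla F\|_2\le C_0(1+F^2)(\|\nabla F\|_1-1)$. Add $\|\nabla F\|_1-1$ to both sides and rearrange.
\end{proof}

\begin{lemma}\label{lem:sparse}
Under $P_0$, let $Z_1,\dots,Z_m$ be independent standard normal variables, independent of the remaining data. Let $P_k$ shift $Z_k$ by $r\ge0$. If $g\in[0,1]$ is a statistic with $\E_0g=\bar g$, and $c\ge1$, then
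\[
 \frac1m\sum_{k=1}^m\E_k\bigl[g\,1\{Z_k\le c\}\bigr]\le\bar g\,\Phi(c-r)+C_1\Bigl(\frac{\bar g\,e^{c^2/2}}{mc}\Bigr)^{1/2},
\]
where $C_1$ is an absolute constant.
\end{lemma}

\begin{proof}
The left side is $\E_0(g\ell)$, where $\ell=m^{-1}\sum_k e^{rZ_k-r^2/2}1\{Z_k\le c\}$. This variable has mean $\Phi(c-r)$ and variance at most $m^{-1}e^{r^2}\Phi(c-2r)$. If $r\le0.6c$, then $e^{r^2}\le e^{0.36c^2}$. Otherwise the normal tail bound gives $e^{r^2}\Phi(c-2r)\le 5c^{-1}e^{c^2/2-(r-c)^2}$. In both cases the variance is $O\{e^{c^2/2}/(mc)\}$, and the Cauchy--Schwarz inequality completes the proof.
\end{proof}

\subsection{Type~I error, no harm and power of the proposed test}

\begin{theorem}[Properties of the proposed test]\label{thm:test}
For every choice of $\aref$, $\epsilon$ and $(\lambda_i,\pi_i)$, the test $\delta^*$ has the following properties.
\begin{enumerate}[label=(\alph*)]
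\item It satisfies Assumptions~\ref{as:level}--\ref{as:noharm}. The no-harm inequality holds for all $h$ with $\aref^\top h\ge0$.
\item For all $h$, $\beta(h,\Sigma)\ge\Phi(\theta_{\aref}-z_{1-\gamma_\epsilon})$.
\item If $\aref^\top h\ge0$, then for every $i$,
\[
 \beta(h,\Sigma)\ge\gamma_\epsilon+(1-\gamma_\epsilon)\Phi(\theta_{\lambda_i}-r_i),\qquad
 r_i=\frac{\log\{1/(\gamma\epsilon\pi_i)\}}{\sigma_{\lambda_i}}+\frac{\sigma_{\lambda_i}}2.
\]
\item Its acceptance region is convex.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $\alpha=\aref$, $\sigma=\sigma_\alpha$ and $\mu=\alpha^\top h/\sigma$.

\emph{Step 1: Level and power.}
Given $d$, the tests $\delta^*$ and $f$ have the same rejection probability $q$ when $\mu=0$, and $\delta^*$ rejects for large $S$. By the Neyman--Pearson lemma, $\beta\ge\E f(X,\Sigma)$ when $\mu\ge0$, and $\beta\le\E f(X,\Sigma)$ when $\mu\le0$. If $h\le0$, then $\mu\le0$ and $\E M=\sum_i\pi_i\exp(\lambda_i^\top h)\le1$, so $\beta\le\gamma$. Part~(b) holds because $q\ge\gamma_\epsilon$. Part~(c) holds because $f\ge\gamma_\epsilon$ always, and $f=1$ when $\lambda_i^\top x/\sigma_{\lambda_i}\ge r_i$.

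\emph{Step 2: Monotonicity and convexity.}
Let $G(y)=\Phi^{-1}\{1-\E f(y+Ub,\Sigma)\}\in[-\infty,\infty)$, so that $\delta^*$ rejects exactly when $S\ge G(d)$. The function $G$ is nonincreasing in each coordinate. By Lemma~\ref{lem:np}, $u\mapsto G(y+ub)$ is 1-Lipschitz or identically $-\infty$. Adding $v\ge0$ to $x$ increases $S$ by $u=\alpha^\top v/\sigma\ge0$ and changes $d$ to $d+v-ub$. Since $G(d+v-ub)\le G(d)+u$, a rejection persists.

For convexity, observe that $1-\E f(y+Ub,\Sigma)$ is the standard bivariate normal probability of
\[
 \bigl\{(u,v):\ \log\bar\Phi(v)\ge\log[\gamma_\epsilon+\gamma\epsilon M(y+ub,\Sigma)]\bigr\}.
\]
The left side of this inequality is concave in $v$, and the right side is jointly convex in $(y,u)$. Theorem~\ref{thm:cited}(a) shows that $G$ is concave. Both $S$ and $d$ are linear in $x$, which proves~(d).

\emph{Step 3: An identity for the Type~II error.}
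Define
\[
 H(x,\Sigma)=\frac{\bar\Phi(S)-q(d,\Sigma)}{\sigma\varphi(S)},
\]
and let $H^+$ be its positive part. Suppose that $\mu>0$. Integration by parts gives
\[
 \E(H^+\mid d)=\frac1\sigma\int_{-\infty}^{G(d)}\{\bar\Phi(u)-q\}\,e^{\mu u-\mu^2/2}\,du=\frac{\Phi\{G(d)-\mu\}}{\sigma\mu}.
\]
The last numerator is the conditional probability of acceptance. Therefore
\begin{equation}\label{eq:identity}
 1-\beta(h,\Sigma)=(\alpha^\top h)\,\E H^+(X,\Sigma),
\end{equation}
and the factor $\alpha^\top h$ does not involve $\Sigma$.

\emph{Step 4: No harm.}
Write $\bar\Phi(S)-q=\int[1\{u>S\}-f(d+ub,\Sigma)]\varphi(u)\,du$ and substitute $u=S-t\sigma$. This gives
\begin{equation}\label{eq:H}
 H(x,\Sigma)=\int_\R\bigl[1\{t<0\}-f(x-t\Sigma\alpha,\Sigma)\bigr]\,\cE_{t\alpha}(x,\Sigma)\,dt.
\end{equation}
Let $\Sigma=\Sigma'+\Xi$ with $\Xi\succeq0$, and let $\xi\sim N(0,\Xi)$. For fixed $x$ we have $\E\,\cE_\lambda(x+\xi,\Sigma)=\cE_\lambda(x,\Sigma')$. As $f$ is a concave function of $M$, Jensen's inequality gives $\E f(x+\xi,\Sigma)\le f(x,\Sigma')$.

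Next, $\cE_{t\alpha}(x+\xi,\Sigma)=\cE_{t\alpha}(x,\Sigma')\,\cE_{t\alpha}(\xi,\Xi)$. The last factor is the likelihood ratio that shifts the mean of $\xi$ to $t\Xi\alpha$. Hence
\begin{align*}
 \E\bigl\{f(x+\xi-t\Sigma\alpha,\Sigma)\,\cE_{t\alpha}(x+\xi,\Sigma)\bigr\}
 &=\cE_{t\alpha}(x,\Sigma')\,\E f(x-t\Sigma'\alpha+\xi,\Sigma)\\
 &\le\cE_{t\alpha}(x,\Sigma')\,f(x-t\Sigma'\alpha,\Sigma').
\end{align*}
Since $\int\cE_{t\alpha}(x,\Sigma')\,dt<\infty$, Fubini's theorem applies in \eqref{eq:H} and yields $\E H(x+\xi,\Sigma)\ge H(x,\Sigma')$. It follows that $\E H^+(x+\xi,\Sigma)\ge H^+(x,\Sigma')$. Now average over $x\sim N(h,\Sigma')$, independent of $\xi$, and use \eqref{eq:identity}. We obtain $\beta(h,\Sigma')\ge\beta(h,\Sigma)$ when $\alpha^\top h>0$. Continuity covers $\alpha^\top h=0$.
\end{proof}

Part~(b) retains the local power in Proposition~3 of \citet{zhou2026a}, with $\gamma$ replaced by $\gamma(1-\epsilon)$. Part~(c) adds adaptivity. If the directions of the $\lambda_i$ are dense in the simplex, then for nonzero $h\ge0$,
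\[
 \liminf_{r\to\infty}r^{-1}\Phi^{-1}\{\beta(rh,\Sigma)\}\ge\max_{\alpha\in\Delta^{K-1}}\theta_\alpha,
\]
which is the signal-to-noise ratio of their oracle weights.

By (a) and (d), the acceptance region is an open, convex, decreasing set. It therefore has the form $\{x:\alpha^\top x<c_\alpha\text{ for all }\alpha\in\Delta^{K-1}\}$, where $c_\alpha\le\infty$ depends on $\Sigma$. So $\delta^*$ rejects exactly when some composite exceeds its critical value. The quantities $\alpha^\top X-c_\alpha$ are simultaneous $1-\gamma$ lower confidence bounds for $\alpha^\top h$, and they remain valid for learned weights.

These properties carry over to a trial with fixed $K$ and fixed tuning parameters. The threshold $q$ is continuous, and $P\{\bar\Phi(S)=q\}=0$. Hence the local power of $\delta^*(\sqrt n\,\hat\psi,\hat\Sigma)$ converges to $\beta(h,\Sigma)$. For a fixed $\psi\le0$, monotonicity bounds this test by $\delta^*\{\sqrt n(\hat\psi-\psi),\hat\Sigma\}$, which gives asymptotic level $\gamma$.

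\subsection{Tests that do not depend on the units}

Call a test \emph{unit-free} if $\delta(Dx,D\Sigma D)=\delta(x,\Sigma)$ for every positive diagonal matrix $D$. The test $\delta^*$ is not unit-free in general, and the next result explains why.

\begin{proposition}[Unit-free tests]\label{prop:unit}
Let $\delta$ be unit-free and satisfy Assumptions~\ref{as:level}--\ref{as:noharm}. There are an index $k$ and a number $a\in[0,\gamma]$ such that, for every $\Sigma$, $\delta(x,\Sigma)=1\{x_k/\sigma_k>z_{1-a}\}$ for almost every $x$.
\end{proposition}

\begin{proof}
\emph{Step 1: The size is constant.}
Any $\Sigma'$ satisfies $\Sigma'\preceq s^2\Sigma$ for large $s$. Thus $\beta(0,\Sigma')\ge\beta(0,s^2\Sigma)=\beta(0,\Sigma)$. By symmetry, $\beta(0,\Sigma)$ equals a constant $a$, and we may assume that $a>0$. Let $\omega(\Sigma)$ be the gradient of $h\mapsto\Phi^{-1}\{\beta(h,\Sigma)\}$ at zero. Assumption~\ref{as:noharm} now implies $\omega(\Sigma')\ge\omega(\Sigma)$ whenever $\Sigma'\preceq\Sigma$.

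\emph{Step 2: Independent endpoints.}
Let $R$ be a correlation matrix. Let $D$ be diagonal, with $k$th entry~1 and other entries $L$. The Cauchy--Schwarz inequality gives $y^\top Ry\le\|y\|_1^2\le(1+K/L^2)\,y^\top D^2y$. Hence $\omega_k(R)\ge\omega_k(I)/(1+K/L^2)^{1/2}$. Letting $L\to\infty$ for each $k$ shows that $\omega(I)\le\omega(R)$.

Take all correlations in $R$ equal to $\rho$. By Lemma~\ref{lem:np}, $\|\omega(R)\|_1\le(\one^\top R^{-1}\one)^{1/2}$, which tends to~1 as $\rho\uparrow1$. So $\|\omega(I)\|_1\le1$. Lemma~\ref{lem:iso} then forces $\|\omega(I)\|_1=\|\omega(I)\|_2=1$, that is, $\omega(I)=e_k$ for some $k$.

\emph{Step 3: General covariance.}
Every $\Sigma$ dominates a positive multiple of $I$, so $\omega_j(\Sigma)\le0$ for $j\ne k$. But $\cI(a)\omega_j(\Sigma)$ is the integral of a positive density against the nonnegative measure $D_j\delta(\cdot,\Sigma)$. That measure must vanish. Thus $\delta$ is almost everywhere a nondecreasing function of $x_k$ alone, and its size determines the threshold.
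\end{proof}

In particular, the no-harm property fails for the O'Brien OLS test, for the Holm procedure used as a global test, and for the exactly calibrated tests based on $\max_kX_k/\sigma_k$ or on $\max_{\alpha\in\Delta^{K-1}}\alpha^\top X/\sigma_\alpha$.

\subsection{The exact price of the guarantee}

We now drop invariance and consider all tests that satisfy Assumptions~\ref{as:level}--\ref{as:noharm}.

\begin{theorem}[Best guaranteed power]\label{thm:main}
Let $K\ge2$ and $\kappa\ge e$ vary in any way such that $\Lambda=\log(K\log\kappa)\to\infty$. Then
\[
 \sup_{r>0}\Bigl|\mathcal P_{K,\kappa}(r)-\gamma-(1-\gamma)\Phi\bigl(r-\sqrt{2\Lambda}\bigr)\Bigr|\to0.
\]
The test $\delta^*$, tuned as in Section~\ref{sec:tuning}, attains this limit for all $r$ simultaneously.
\end{theorem}

Consequently, even with two endpoints, no such test guarantees a fixed power above $\gamma$ at a fixed standardized effect over all covariance matrices. The idea of the lower bound is as follows. The size can only fall as the noise grows, so it is nearly constant over some long range of scales. In that range, isoperimetry forces the test to spend almost all of its level on one group of endpoints. Roughly $1/\log\kappa$ is left for the others.

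\begin{proof}
Throughout, $\Lambda$ is large, and all error terms are uniform in $r$ and in the test.

\emph{Step 1: Attainment.}
Suppose that $h\ge0$, $\Sigma\in\cC_\kappa$ and $h_k/\sigma_k\ge r$. The grid point with indices $k$ and $j=\lfloor\Lambda\log\sigma_k\rfloor$ has $\sigma_{\lambda_i}=\sqrt{2\Lambda}\{1+O(1/\Lambda)\}$. Also $\log\{1/(\gamma\epsilon\pi_i)\}=\Lambda+O(\log\Lambda)$. Thus $r_i=\sqrt{2\Lambda}+o(1)$, and Theorem~\ref{thm:test}(c) gives the stated power.

\emph{Step 2: The converse for tests of small size.}
Fix a test satisfying Assumptions~\ref{as:level}--\ref{as:noharm}, and put
\[
 \zeta=\Lambda^4/\log\kappa,\qquad c=(2\Lambda-22\log\Lambda)^{1/2}=\sqrt{2\Lambda}-o(1).
\]
Then $\zeta\ge e^{-\Lambda}$, $K\le e^\Lambda$ and $e^{c^2/2}=K/(\Lambda^7\zeta)$. It suffices to find $\Sigma\in\cC_\kappa$ and $k$ such that
\begin{equation}\label{eq:goal}
 \beta(r\sigma_ke_k,\Sigma)\le\gamma+(1-\gamma)\Phi(r-c)+o(1).
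\end{equation}
If $\beta(0,\kappa^2I)\le\Lambda^7\zeta$, apply Lemma~\ref{lem:sparse} at $\Sigma=\kappa^2I$, with $m=K$ and $g=\delta$. Its last term is $O(c^{-1/2})$. Adding $P_k(Z_k>c)=\Phi(r-c)$ gives \eqref{eq:goal}. From now on assume that $\beta(0,\kappa^2I)>\Lambda^7\zeta$. In particular, $\zeta\le\Lambda^{-7}$.

\emph{Step 3: A range of scales with nearly constant size.}
Let $L=e^{3\Lambda}$ and $J=\lceil\Lambda^3\rceil$. The interval $[1,\kappa]$ contains at least $1/(8\zeta)$ consecutive intervals of the form $[s,sL^{2J+3}]$. The function $s\mapsto\beta(0,s^2I)$ is nonincreasing, so it falls by $O(\zeta)$ on one of them. Fix its left endpoint $s$, and let $a=\beta(0,s^2I)$. Then
\begin{equation}\label{eq:window}
 a-O(\zeta)\le\beta(0,\Sigma)\le a\qquad\text{whenever }s^2I\preceq\Sigma\preceq s^2L^{4J+6}I.
\end{equation}
All these matrices belong to $\cC_\kappa$. Put
\[
 z=z_{1-a},\qquad t=\Lambda^{-4},\qquad \eta=\zeta/\{t\varphi(z)\}.
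\]
From $\Lambda^7\zeta\le a\le\gamma$ we get $0<z\le\sqrt{2\Lambda}$, $\varphi(z)\ge a/2$ and $e^{-\Lambda}\le\eta\le2\Lambda^{-3}$.

\emph{Step 4: Reduction to two endpoints.}
Split the endpoints into groups $\mathcal G_1$ and $\mathcal G_2$, each of size at least $K/3$. Let $B$ be the $K\times2$ matrix of group indicators. For a $2\times2$ covariance matrix $\Gamma$, put
\[
 \Sigma(\Gamma)=B\Gamma B^\top+s^2I,\qquad \tilde\delta(y,\Gamma)=\delta\{By,\Sigma(\Gamma)\}.
\]
The reduced test $\tilde\delta$ is monotone and nonrandomized; call its power $\tilde\beta$. Write $X=B\tilde X+sZ$, with $\tilde X\sim N(\tilde h,\Gamma)$ and $Z\sim N(0,I_K)$ independent. By monotonicity, $\delta\{X,\Sigma(\Gamma)\}$ lies between the two values $\tilde\delta(\tilde X\pm s\|Z\|_\infty\one,\Gamma)$. If $\Gamma\succeq s^2L^2I$, Lemma~\ref{lem:np} therefore gives
\begin{equation}\label{eq:reduce}
 \bigl|\beta\{B\tilde h,\Sigma(\Gamma)\}-\tilde\beta(\tilde h,\Gamma)\bigr|\le\E\|Z\|_\infty/L\le K/L\le\zeta.
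\end{equation}

Let $R$ be the $2\times2$ correlation matrix with correlation $\rho=1-\Lambda^{-2}$. Put $\tau=sL^{J+2}$, $\nu^2=1/(1+L^{-2})$ and $D_j=\tau\diag(L^j,L^{-j-1})$. Consider the chain of matrices
\[
 \Gamma_j=\tau^2\diag(L^{2j},L^{-2j})\quad(|j|\le J),\qquad
 \Gamma_j'=\nu^2D_jRD_j\quad(-J\le j<J).
\]
By the Cauchy--Schwarz inequality, $\nu^2R$ is dominated by both $\diag(1,L^2)$ and $\diag(L^2,1)$. Hence
\begin{equation}\label{eq:chain}
 \Gamma_j'\preceq\Gamma_j\qquad\text{and}\qquad\Gamma_j'\preceq\Gamma_{j+1}.
\end{equation}
The eigenvalues of each matrix $\Gamma$ in the chain lie in $[s^2L^2,s^2L^{4J+4}]$. So \eqref{eq:reduce} applies to $\Gamma$, and \eqref{eq:window} applies to $\Sigma(\Gamma)$.

\emph{Step 5: Slopes near the null.}
Fix $\Gamma$ in the chain. Let $p(y)$ be the power of $\tilde\delta$ when the effect on coordinate $k$ is $y_k$ standard deviations, and let $F=\Phi^{-1}(p)$. Define
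\[
 \omega_k(\Gamma)=\{F(te_k)-F(0)\}/t,\qquad k=1,2.
\]
We have $p(0)=a+O(\zeta)$. Since $\varphi$ is within a factor $1+o(1)$ of $\varphi(z)$ on $[-z-1/\Lambda,-z+1/\Lambda]$, this gives $F(0)=-z+O(t\eta)$. The correlation matrix of $\Gamma$ has eigenvalues at least $\Lambda^{-2}$, so $\|\nabla F\|_2\le\Lambda$ by Lemma~\ref{lem:np}. On the ball $\|y\|_2\le t$ it follows that
\begin{equation}\label{eq:flat}
 F(y)=-z+O(\Lambda^{-3}),\qquad \varphi\{F(y)\}=\varphi(z)\{1+O(\Lambda^{-2})\}.
\end{equation}
We claim that, on the same ball,
\begin{equation}\label{eq:harnack}
 \partial_kF(y)=\{1+O(\Lambda^{-2})\}\,\omega_k(\Gamma)+O(\eta).
\end{equation}
To prove this, write the noise as the sum of two independent halves. Averaging the test over the first half gives a function whose $k$th partial derivative lies in $[0,\Lambda]$, by monotonicity and Lemma~\ref{lem:np}. Thus, with $w=\partial_kp$, the function $w/\Lambda$ is the average over the second half of a function with values in $[0,1]$. A second use of Lemma~\ref{lem:np} gives
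\[
 \|\nabla w\|_2\le\sqrt2\,\Lambda^2\,\cI(w/\Lambda)\le3\Lambda^{3/2}(w+\zeta).
\]
Here we used the tangent bound $\cI(u)\le xu+\varphi(x)$, valid for $x\ge0$, at $x=2\sqrt\Lambda$. Hence $w+\zeta$ varies by a factor $1+O(\Lambda^{-2})$ on the ball. Since $\partial_kF=w/\varphi(F)$, and $\omega_k$ is an average of $\partial_kF$, \eqref{eq:harnack} follows from \eqref{eq:flat}.

\emph{Step 6: Two inequalities for the slopes.}
Let $u_j=\omega_1(\Gamma_j)$ and $v_j=\omega_2(\Gamma_j)$. Both lie in $[0,1]$ by Lemma~\ref{lem:np}.

The effect $tD_je_1$ equals $t$ standard deviations under $\Gamma_j$ and $t/\nu$ standard deviations under $\Gamma_j'$. Replacing $t/\nu$ by $t$ changes the latter power by at most $\Lambda L^{-2}\le\zeta$. By \eqref{eq:chain}, \eqref{eq:reduce} and Assumption~\ref{as:noharm}, the value of $p(te_1)$ under $\Gamma_j'$ is therefore at least its value under $\Gamma_j$, less $3\zeta$. The two values of $p(0)$ differ by $O(\zeta)$. In view of \eqref{eq:flat}, we obtain $\omega_1(\Gamma_j')\ge u_j-O(\eta)$. The effect $tD_je_2$ gives $\omega_2(\Gamma_j')\ge v_{j+1}-O(\eta)$ in the same way.

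Under $\Gamma_j'$, Lemma~\ref{lem:np} in the direction $(1,\rho)$ gives $\partial_1F+\rho\,\partial_2F\le1$. Average this over the segment from $0$ to $te_1$, and apply \eqref{eq:harnack} to the second term. Together with the two bounds just proved, this yields
\begin{equation}\label{eq:A}
 \{1-O(\Lambda^{-2})\}\,v_{j+1}\le1-u_j+O(\eta).
\end{equation}

Under $\Gamma_j$ the coordinates are independent, so Lemma~\ref{lem:iso} applies. On the ball we have $1+F^2\le3\Lambda$. In two dimensions, $\|\nabla F\|_1-\|\nabla F\|_2\ge\frac12\min(\partial_1F,\partial_2F)$. Thus
\[
 \partial_1F+\partial_2F\ge1+\frac{c_0}{6\Lambda}\min(\partial_1F,\partial_2F).
\]
Suppose that $v_j\le0.6$. Then $\partial_2F\le2/3$ on the ball by \eqref{eq:harnack}, so $\partial_1F\ge1/3$, and the minimum is at least $\partial_2F/2$. Averaging over the same segment gives an absolute constant $c_1>0$ such that
\begin{equation}\label{eq:B}
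 1-u_j\le(1-c_1/\Lambda)\,v_j+O(\eta)\qquad\text{if }v_j\le0.6.
\end{equation}

\emph{Step 7: One group takes almost all of the level.}
By \eqref{eq:A}, $u_0+v_1\le1+o(1)$, so $u_0\le0.6$ or $v_1\le0.6$. Interchanging the groups exchanges $u_0$ and $v_0$. We may therefore assume that $v_j\le0.6$ for $j=0$ or $j=1$. From that index on, \eqref{eq:A} and \eqref{eq:B} give
\[
 v_{j+1}\le\{1-c_1/(2\Lambda)\}\,v_j+O(\eta).
\]
The condition $v_j\le0.6$ persists because $\eta=O(\Lambda^{-3})$. Since $J\ge\Lambda^3$ and $\eta\ge e^{-\Lambda}$, iteration yields $v_J=O(\Lambda\eta)$. Then \eqref{eq:B} gives $1-u_J=O(\Lambda\eta)$. Under $\Gamma_J$ we conclude that
\begin{equation}\label{eq:near}
 p(te_1)\ge\Phi\{t-z-O(\Lambda t\eta)\}\ge\Phi(t-z)-O(\Lambda\zeta).
\end{equation}

Now remove the common noise of the second group. That is, let
\[
 \Sigma^*=\Sigma\{\diag(\tau^2L^{2J},0)\}\preceq\Sigma(\Gamma_J),\qquad h^*=t\tau L^JBe_1.
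\]
By \eqref{eq:window}, $\beta(0,\Sigma^*)\le a$. By \eqref{eq:near}, \eqref{eq:reduce} and Assumption~\ref{as:noharm}, $\beta(h^*,\Sigma^*)\ge\Phi(t-z)-O(\Lambda\zeta)$.

Let $T$ be the mean of the estimates in $\mathcal G_1$, divided by its standard deviation under $\Sigma^*$. The likelihood ratio of $h^*$ to $0$ is $\ell(T)=\exp(t_*T-t_*^2/2)$, where $t/2\le t_*\le t$. Hence
\begin{align*}
 \E_0\bigl[(1\{T>z\}-\delta)\{\ell(T)-\ell(z)\}\bigr]
 &=\Phi(t_*-z)-\beta(h^*,\Sigma^*)-\ell(z)\{a-\beta(0,\Sigma^*)\}\\
 &\le O(\Lambda\zeta).
\end{align*}
The integrand is nonnegative. On the event $T\le z-1/\Lambda$, it is at least $\delta\Lambda^{-5}/4$. Therefore $g=\delta\,1\{T\le z-1/\Lambda\}$ satisfies
\begin{equation}\label{eq:left}
 \E_0g=O(\Lambda^6\zeta).
\end{equation}

\emph{Step 8: The other group.}
Under $\Sigma^*$, the estimates in $\mathcal G_2$ are independent of one another and of those in $\mathcal G_1$. Apply Lemma~\ref{lem:sparse} to $g$ and $Z_k=X_k/s$, $k\in\mathcal G_2$. By \eqref{eq:left}, both $\bar g$ and $\bar g\,e^{c^2/2}/|\mathcal G_2|$ are $O(1/\Lambda)$. So $\E_k[g\,1\{Z_k\le c\}]=o(1)$ for some $k\in\mathcal G_2$. For this $k$,
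\[
 \beta(rse_k,\Sigma^*)\le P_k(T>z-1/\Lambda\ \text{ or }\ Z_k>c)+o(1)=a+(1-a)\Phi(r-c)+o(1).
\]
Since $a\le\gamma$, this proves \eqref{eq:goal}.
\end{proof}

The converse uses the level only at $h=0$. It uses the no-harm property only for matrices in $\cC_\kappa$ with nonnegative entries.

\subsection{Randomized tests}

Nonrandomization cannot be dropped from Proposition~\ref{prop:unit} or Theorem~\ref{thm:main}. Let $R$ be the correlation matrix of $X$, and add independent $N(0,KI-R)$ noise to the standardized estimates. Reject if the largest coordinate exceeds $\sqrt K\,\Phi^{-1}\{(1-\gamma)^{1/K}\}$. The power is an increasing function of the ratios $h_k/\sigma_k$ alone. This test is unit-free and has the no-harm property, but it multiplies every variance by $K$.

The cost in $K$ applies to all tests, including those randomized by a choice of folds. It persists when the endpoints are highly correlated.

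\begin{proposition}[Correlated endpoints]\label{prop:all}
Let $\Sigma_k=I+\tau^2(\one-e_k)(\one-e_k)^\top$. As $K\to\infty$, every test satisfying Assumptions~\ref{as:level} and~\ref{as:noharm} has
\[
 \min_k\beta(re_k,\Sigma_k)\le\gamma+(1-\gamma)\Phi\bigl(r-\sqrt{2\log K}\bigr)+o(1),
\]
uniformly in $r>0$ and $\tau$.
\end{proposition}

\begin{proof}
Assumption~\ref{as:noharm} gives $\beta(re_k,\Sigma_k)\le\beta(re_k,I)$. Apply Lemma~\ref{lem:sparse} with $m=K$, $g=\delta$ and $c=\sqrt{2\log K}$.
\end{proof}

For large $\tau$, the matrix $\Sigma_k$ has in effect only two distinct endpoints. As $\tau\to\infty$, the exactly calibrated maximum test has limiting power at least $\Phi(r-z_{1-\gamma/2})$ there, for every $K$ and $k$. A test with the no-harm property cannot make this saving for all $k$.

\section{Examples of power loss}\label{sec:examples}

Both examples can be realized by the trial \eqref{eq:trial}.

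\subsection{Example 1: the O'Brien OLS test}

This test has noncentrality $\sum_k(h_k/\sigma_k)/(\one^\top R\one)^{1/2}$, where $R$ is the correlation matrix. Let $K=2$, with an effect on the first endpoint only. Let $\Sigma'$ have unit variances and correlation $0.8$, and let $\Sigma=\Sigma'+3e_2e_2^\top$. Adjustment raises the correlation from $0.4$ to $0.8$ and multiplies the noncentrality by $(7/9)^{1/2}$. At $\gamma=0.025$, power falls from $0.80$ to about $0.70$.

With $K$ endpoints, the required sample size can grow by a factor arbitrarily close to $K$. Let the adjusted correlations tend to one, and let the covariates add large independent noise to every endpoint but the first. Adjustment then changes $\one^\top R\one$ from nearly $K$ to nearly $K^2$.

\subsection{Example 2: the stabilized CV-TMLE test}

Consider Algorithm~1 of \citet{zhou2026a} in the trial \eqref{eq:trial}, with known regression and covariance and with $V\ge2$ equal folds balanced by arm. The fold estimates $X^{(v)}$ are independent $N(h,V\Sigma)$. Let $X^{(-v)}$ be the mean of the other folds, and put
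\[
 T_v=(1-1/V)^{1/2}\max_{\alpha\in\Delta^{K-1}}\alpha^\top X^{(-v)}/\sigma_\alpha.
\]
Let $\hat\alpha_v$ be a maximizer, and let $p_v$ be the $p$-value of $T_v$ under $h=0$. With $\aref=\one/K$ and $\tilde C=C\log n$, the stabilized weights and the test statistic are
\[
 \alpha_v=\hat\alpha_v+\min(1,\tilde Cp_v)(\aref-\hat\alpha_v),\qquad
 T_{\mathrm{CV}}=\frac{V^{-1}\sum_v\alpha_v^\top X^{(v)}}{(V^{-1}\sum_v\sigma_{\alpha_v}^2)^{1/2}}.
\]
The test rejects when $T_{\mathrm{CV}}>z_{1-\gamma}$.

\begin{proposition}[Loss of all power]\label{prop:cv}
Fix $V$ and let $h=re_1$. Suppose that $K\to\infty$, $\tilde C\to\infty$, $\log(K\tilde C)=o(r^2)$ and $r^2=o(\sqrt K)$. The power of this test tends to $1$ under the unadjusted covariance $I+\one\one^\top$, and to $\gamma$ under the adjusted covariance $I$.
\end{proposition}

\begin{proof}
\emph{Step 1: Without adjustment.}
On the simplex, $1\le\sigma_\alpha^2\le2$. The largest absolute noise coordinate is $O_P(\sqrt{\log K})=o_P(r)$. So $\alpha^\top X^{(v)}$ and $\alpha^\top X^{(-v)}$ both equal $r\alpha^\top e_1+o_P(r)$, uniformly in $\alpha$. Comparison with $\alpha=e_1$ gives $\hat\alpha_v^\top e_1\ge2^{-1/2}-o_P(1)$ and $T_v\ge r/2-o_P(r)$. When $T_v>0$, a union bound gives $p_v\le K\exp(-T_v^2/4)$. Hence $\tilde Cp_v\to0$ in probability, and $T_{\mathrm{CV}}\ge r/2-o_P(r)$.

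\emph{Step 2: With adjustment.}
Now $(T_v^+)^2=\sum_k(Z_k^+)^2$, where the $Z_k$ are independent normal variables of variance one. Only $Z_1$ has a nonzero mean, and its term is $O_P(r^2)=o_P(\sqrt K)$. By the central limit theorem, $p_v$ is asymptotically uniform. With probability tending to one, every fold therefore uses $\aref$. On that event, $T_{\mathrm{CV}}$ equals the fixed-weight statistic, whose distribution is $N(r/\sqrt K,1)$.
\end{proof}

Here a single covariate explains half of the variance of each endpoint. The result does not contradict \citet{zhou2026a}, whose theory holds $K$ fixed. Along the same sequence, $\delta^*$ tuned with $\kappa=e$ has power tending to one under both analyses, by Theorem~\ref{thm:main}.

\section{Conclusion}

With several endpoints, a guaranteed gain in precision need not give a gain in power. Fixed weights preserve the guarantee, but they are not the only way to do so. In the Gaussian limit, a monotone nonrandomized test can adapt to the pattern of effects and never lose power from efficient adjustment when the effects are nonnegative. Such a test must depend on the units of the endpoints. Its best worst-case power is asymptotically that of a Bonferroni-type test for $K\log\kappa$ endpoints, so a rough prior range for the standard deviations is enough.

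Three questions remain. First, the size of $\delta^*$ lies between $\gamma(1-\epsilon)$ and $\gamma$, and we have not determined the price when the size must equal $\gamma$ for every covariance. Second, we do not know the best guaranteed power among randomized tests when $\kappa$ is unrestricted. Third, our tuning is asymptotic. Its choice for a few endpoints, and the effect of estimating the covariance in a small trial, need numerical study.

\end{document}
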